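# A Tight Memory Limit on the Regret Bound of Constrained Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

*The guide function of Yong, Sun and Zhang assigns a regret bound to a cone of preconditioners, but it does not tell which cone of a given size is best. We answer this question in the worst case over gradient sequences. Consider $L$ layers of size $m\times n$ with $m\le n$, $d=Lmn$ weights, and layer gradients of rank at most $b$. For every $p$, we determine up to universal constants the smallest ratio between the bound of a $p$-bit preconditioner and the full-matrix bound. For square layers it is $\sqrt{bd^2/(np)}$, truncated to $[1,\sqrt d]$. The lower bound also holds for preconditioners computed from $p$ continuous statistics. Consequently, the block-diagonal Kronecker-factorized constraint is optimal for its size, up to a constant. No matrix algebra improves on it by more than a constant while it has at most $m/b$ times as many parameters, although nonlinear cones do. We also give a randomized optimizer that stores $r\le d$ factored gradients and meets the full-matrix bound within $O(\sqrt{d/r})$ in expectation on bounded domains. Finally, for deterministic, monotone and locally bounded preconditioners, the lower bound holds for the actual regret relative to that of full-matrix AdaGrad.*

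## 1. Introduction

Adaptive gradient methods rescale each gradient with statistics of the earlier ones. Full-matrix AdaGrad [9] uses the preconditioner $M_T^{1/2}$, where $M_T=\sum_{t\le T}g_tg_t^\top$, and its regret bound is proportional to $\mathrm{Tr}(M_T^{1/2})$. This matrix is too large to store for a deep neural network (DNN), so many smaller structures have been designed. Shampoo [15] and extreme tensoring [5] use Kronecker products, and one-sided Shampoo [3, 23] keeps a single factor. GGT [1] keeps recent gradients, while Sketchy [11] and FTSL [24] keep low-rank sketches.

Yong *et al*. [25] compare such structures through a guide function, whose minimum over a cone gives both a preconditioner and a regret bound; see also [14]. They choose the block-diagonal Kronecker-factorized cone and derive the optimizer AdaBK. The derivation uses a feature of backpropagation: the gradient of one sample in a fully-connected layer is an outer product $\delta x^\top$.

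This leaves open whether another cone of the same size could make better use of outer products. The analyses above concern particular structures. The closest lower bounds we know of concern sketching unstructured covariances in operator norm [12] and the rank of identity-plus-low-rank preconditioners in regression [19]. Neither covers the guide function of an arbitrary structure on factored gradients.

In this paper we find the best worst-case value of the guide-function bound, relative to the full-matrix bound, for every number of bits. The result holds for layers of equal shape and has no logarithmic slack. The lower bound rests on Gaussian transport and waist inequalities. The upper bound comes from a greedy code that spends $O(1)$ bits per degree of freedom of each selected gradient.

It follows that the cone of [25] is optimal for its size. Beyond that size, the well-structured cones of Xie *et al*. [23] stall. For per-sample gradients of one $n\times n$ layer, they lose a factor $\Omega(\sqrt n)$ even with $n^3$ parameters, whereas $n^3$ bits suffice to lose only a constant. We complement these results with an online algorithm and with a lower bound on the actual regret of monotone, locally bounded methods.

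**Notation system.** We write $A\succeq B$ for the positive semidefinite order, $A_+$ for the positive part of a symmetric matrix, and $\oplus$ for a block-diagonal sum. Vectorization is by rows, so $\mathrm{vec}(\delta x^\top)=\delta\otimes x$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. All cones consist of positive definite matrices. The constants $c_1,c_2>0$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 2. Background

### 2.1. Online Convex Optimization

In round $t$ the learner plays $w_t\in\mathbb R^d$ and receives a subgradient $g_t$ of a convex loss $f_t$. Its regret is $R(T)=\sum_{t\le T}(f_t(w_t)-f_t(\hat w))$, where $\hat w$ minimizes the total loss. A preconditioned step is

$$w_{t+1}=w_t-\eta H_t^{-1}g_t,\qquad H_t\succ0. \tag{1}$$

If the domain is restricted to a closed convex set, the step is followed by projection in the norm $\|x\|_{H_t}=(x^\top H_tx)^{1/2}$.

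**Lemma 1** [9, 14] *Suppose that $\|w_t-\hat w\|\le D$ for all $t$, and put $H_0=0$. Then*

$$R(T)\le\frac{D^2}{2\eta}V_T+\frac\eta2W_T,\qquad V_T=\sum_{t\le T}\mathrm{Tr}\big((H_t-H_{t-1})_+\big),\quad W_T=\sum_{t\le T}g_t^\top H_t^{-1}g_t. \tag{2}$$

*Moreover, for any vectors $h_t$ and any $\sigma>0$,*

$$\sum_{t\le T}h_t^\top\Big(\sigma^2I+\sum_{s\le t}h_sh_s^\top\Big)^{-1/2}h_t\le2\,\mathrm{Tr}\Big(\Big(\sum_{t\le T}h_th_t^\top\Big)^{1/2}\Big). \tag{3}$$

Eq. (2) is the usual mirror descent bound combined with $x^\top Ax\le\|x\|^2\mathrm{Tr}(A_+)$. For nondecreasing preconditioners, $V_T=\mathrm{Tr}(H_T)$.

### 2.2. The Guide Function

The guide function of [25] is $F_T(S)=\mathrm{Tr}(S^{-1}M_T)$ with $\mathrm{Tr}(S)\le1$. The associated regret bound is proportional to $\sqrt{F_T(S)}$. Accordingly, we define the *gap* of $H\succ0$ on a nonzero $M\succeq0$ as

$$\rho(H,M)=\frac{\sqrt{\mathrm{Tr}(H)\,\mathrm{Tr}(H^{-1}M)}}{\mathrm{Tr}(M^{1/2})}. \tag{4}$$

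The gap does not depend on the scale of $H$ or $M$. It is at least $1$ by Cauchy–Schwarz, and its infimum over all $H$ is $1$.

Exact minimizers over a cone need not be monotone in $t$ [23], and we do not assume that they attain this bound online. The gap also differs from minimax regret on a Euclidean ball, where scalar steps or dual averaging [23, 24] avoid the trace. Here $\mathrm{Tr}(H)$ is best read as the mean of $\|\hat w\|_H^2$ over random sign vectors $\hat w$. Section 5 uses this reading to compare actual regrets.

### 2.3. Factored Gradients and Memory

Fix integers $L\ge1$ and $1\le b\le m\le n$, and put

$$d=Lmn,\qquad k=bLn.$$

Let $\mathcal G$ be the set of vectors $g=(\mathrm{vec}\,G_1,\dots,\mathrm{vec}\,G_L)$ with $G_l=\Delta_lX_l^\top$, where $\Delta_l\in\mathbb R^{m\times b}$ and $X_l\in\mathbb R^{n\times b}$. This is the form of a gradient of fully-connected layers on a batch of size $b$. Its factors contain at most $2k$ numbers. We assume no relation between the layers, and $b=m$ allows all gradients.

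The gap of a cone $\Psi$ is $\rho(\Psi)=\sup_M\inf_{H\in\Psi}\rho(H,M)$. The supremum is over all nonzero finite sums $M=\sum_tg_tg_t^\top$ with $g_t\in\mathcal G$. We measure memory in two ways.

- A *$p$-bit cone* is a union of at most $2^p$ rays. We write $\rho^*(p)$ for the infimum of $\rho(\Psi)$ over such cones. The ray may be chosen in hindsight, and its scale is free.
- A *rule with $p$ continuous statistics* applies, for each $T$, a continuous map from the factors of $g_1,\dots,g_T$ to $\mathbb R^p$. It then applies an arbitrary map from $\mathbb R^p$ to positive definite matrices.

The second model follows the nonlinear widths of [7]. It covers sums and moving averages of continuous features at infinite precision, including the statistics of AdaGrad, Shampoo and AdaBK. Neither model restricts computation.

## 3. A Tight Memory Bound for Constrained Preconditioned Gradient

### 3.1. The General Trade-off

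All proofs are given in the **supplementary materials** below.

**Theorem 1** *For an integer $p\ge1$, define*

$$\Lambda(p)=\max\Big\{1,\ \min\Big(k,\frac{kd}p\Big),\ \min\Big(d,\frac{bLm\,d}p\Big)\Big\}. \tag{5}$$

*Then*

$$c_1\Lambda(p)\le\rho^*(p)^2\le c_2\Lambda(p). \tag{6}$$

*Moreover, every rule with $p$ continuous statistics has $\rho(H_T,M_T)^2\ge c_1\Lambda(p)$ on some sequence in $\mathcal G$.*

Table 1. The optimal squared gap, up to universal constants.

| Memory $p$ | $[1,bLm]$ | $[bLm,Lm^2]$ | $[Lm^2,d]$ | $[d,kd]$ | $[kd,\infty)$ |
|---|---|---|---|---|---|
| $\Lambda(p)$ | $d$ | $bLm\,d/p$ | $k$ | $kd/p$ | $1$ |

For square layers, $\Lambda(p)$ is $bd^2/(np)$ truncated to $[1,d]$. Rectangular layers have an intermediate range in which additional memory does not change the order of the gap. The next two lemmas are the main steps of the upper and the lower bound.

**Lemma 2** *Let $\mathcal X$ span $\mathbb R^q$ and be the image of $\mathbb R^\kappa$ under a polynomial map of degree at most two. For every real $p>0$ there is a cone with at most $2^p$ rays that contains, for each nonzero $M=\sum_tx_tx_t^\top$ with $x_t\in\mathcal X$, a matrix $H$ with*

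$$\rho(H,M)^2=O(\max\{1,\kappa q/p\}).$$

**Lemma 3** *For every integer $p\ge1$ there are integers $N$ and $\nu\ge p$, and gradients $g_1(z),\dots,g_N(z)\in\mathcal G$, with the following properties. Their factors depend continuously on $z\in\mathbb R^\nu$, and $\|g_t(z)\|^2\le bL$. Put $M(z)=\sum_tg_t(z)g_t(z)^\top$. Suppose that $Y\subseteq\mathbb R^\nu$ satisfies*

$$\mathbb E\,\mathrm{dist}(z,Y)^2\le2p,\qquad z\sim\mathcal N(0,I_\nu). \tag{7}$$

*Then for each $H\succ0$, some $y\in Y$ has $\rho(H,M(y))^2\ge2^{-18}\Lambda(p)$ and $\mathrm{Tr}(M(y)^{1/2})\ge1/12$.*

In either memory model, some set $Y$ satisfying Eq. (7) is assigned a single ray. In the bit model, switching between rays over time does not avoid the lower bound.

**Corollary 1** *For every $p$-bit cone $\Psi$ there is a nonzero sequence in $\mathcal G$ such that every choice of $H_1,\dots,H_T\in\Psi$, monotone or not, satisfies*

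$$V_TW_T\ge\tfrac14c_1\Lambda(p)\,\mathrm{Tr}(M_T^{1/2})^2.$$

### 3.2. Block-diagonal and Kronecker-factorized Constraints

Let $\Psi_{BK}$ be the cone of matrices $\bigoplus_lS_l\otimes S'_l$ used in [25]. It has order $Ln^2$ parameters. Define

$$A_l=\sum_tG_{t,l}G_{t,l}^\top,\quad B_l=\sum_tG_{t,l}^\top G_{t,l},\quad \alpha_l=\mathrm{Tr}(A_l^{1/2}),\quad\beta_l=\mathrm{Tr}(B_l^{1/2}).$$

**Lemma 4** *For every sequence in $\mathcal G$, both $\sum_l\alpha_l$ and $\sum_l\beta_l$ are at most $\sqrt{bL}\,\mathrm{Tr}(M_T^{1/2})$.*

For $b=L=1$ this follows from the Nielsen–Kempe theorem on separable quantum states [18]. Our proof combines an operator inequality of [15] with a monotonicity argument known in that setting [21].

**Theorem 2** *We have $\rho(\Psi_{BK})^2\le bLm$, with equality when $b$ divides $m$. More precisely, replace $A_l,B_l$ by $A_l+\epsilon I,B_l+\epsilon I$ and let $\epsilon\downarrow0$. Then the rules*

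$$H=\bigoplus_lI_m\otimes B_l^{1/2}\qquad\text{and}\qquad H=\bigoplus_l\frac{A_l^{1/2}\otimes B_l^{1/2}}{\sqrt{\alpha_l\beta_l}} \tag{8}$$

*have squared gaps at most $bLm$ and $bL\sqrt{mn}$, respectively.*

Since $\Lambda(Ln^2)=bLm$, no structure with $O(Ln^2)$ bits or continuous statistics improves on $\Psi_{BK}$ by more than a constant factor. This includes structures that couple different layers. With $s$ times as much memory, the gap can fall by at most $O(\sqrt s)$.

The first rule in Eq. (8) is one-sided Shampoo [3, 23]. The second has the square-root factors of AdaBK and is optimal for square layers, up to a constant. When $b=1$ and the norms of $\delta$ and $x$ do not vary between samples, it is the AdaBK preconditioner with a specific scalar for each layer.

### 3.3. Linear Constraints

The general regret analysis of [23] applies to the positive definite parts of unital matrix algebras. These include the diagonal, block-diagonal and one-sided cones. Such cones cannot follow the trade-off of **Theorem 1** beyond the size of $\Psi_{BK}$ when $b\ll m$.

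**Theorem 3** *Let $\Psi$ lie in a $p$-dimensional linear space $\mathcal V$ of symmetric matrices, and put $\theta=\min\{bLm,d^2/p\}$. Then $\rho(\Psi)^2\ge\sqrt{\theta/14}$. If $\mathcal V$ contains $I$ and is closed under squaring, then*

$$\rho(\Psi)^2\ge\theta/112. \tag{9}$$

*For $Ln^2\le p\le d^2$, some matrix algebra of dimension at most $p$ has squared gap at most $4\theta$.*

Thus the best algebra has squared gap of order $bLm$ throughout $Ln^2\le p\le(m/b)Ln^2$. At the right end of this range, $\Lambda(p)$ is only $b^2L$. The first inequality also shows that, as $bLm\to\infty$, a convex cone needs dimension $\Omega(d^2)$ to keep a bounded gap. A nonconvex cone needs only $kd=(b/m)d^2$ bits.

## 4. Online Implementation

The code of **Lemma 2** is chosen in hindsight. **Algorithm 1** obtains the rate $\sqrt{kd/p}$ online, with $p$ now counting stored real numbers.

**Gradient Sampling.** Each gradient is kept with probability equal to its ridge leverage score, capped at one. This idea comes from online row sampling [6] and sketched kernel Newton steps [4]. We do not need a spectral approximation of $M_t$, so we can omit their logarithmic oversampling.

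**Dampening and Restarts.** A full buffer shows that the dampening $\sigma$ is too small. We then increase $\sigma$ and empty the buffer.

**Algorithm 1:** Preconditioning with Sampled Factored Gradients

**Input:** $w_1$, buffer size $r$, step size $\eta>0$, dampening $\sigma=\sigma_1>0$. The buffer $\mathcal B$ starts empty, and $K$ always denotes $\sum_{h\in\mathcal B}hh^\top$.

**for** $t=1:T$ **do**

1. Receive $g_t$ and set $\pi_t=\min\{1,\ g_t^\top(\sigma^2I+K)^{-1}g_t\}$.
2. With probability $\pi_t$, store $h_t=g_t/\sqrt{\pi_t}$ in $\mathcal B$ in factored form. Otherwise put $h_t=0$.
3. Take the projected step (1) with $H_t=(\sigma^2I+K)^{1/2}$.
4. If $|\mathcal B|=r$, set $\sigma=4\,\mathrm{Tr}(K^{1/2})/r$ and then empty $\mathcal B$.

**end**

**Theorem 4** *Let the domain be closed and convex with diameter $D$, let $1\le r\le d$, and set $\eta=D\sqrt{d/r}$. Suppose that $g_t\in\mathcal G$. The losses may depend on the coin flips of earlier rounds. Then the buffer holds at most $2rk$ numbers, and*

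$$\mathbb E\,R(T)\le14D\sqrt{d/r}\ \mathbb E\,\mathrm{Tr}(M_T^{1/2})+\tfrac12\sigma_1D\sqrt{dr}. \tag{10}$$

The parameter $\sigma_1$ can be arbitrarily small. A dense sketch of rank $r$ [11, 24] stores $rd$ numbers, at least $m/(2b)$ times as many. These counts concern the preconditioner state kept between rounds and exclude the working space of Steps 1, 3 and 4.

## 5. Comparison with Full-matrix AdaGrad

We finally show that the gap is also paid in actual regret. Consider a deterministic method of the form (1) on $\mathbb R^d$, with $w_1=0$ and $\eta$ absorbed into $H_t$. We call it *monotone* if $H_t\succeq H_{t-1}$ always holds. We call it *locally bounded* if, for each $E$, the matrices $H_t$ are uniformly bounded over all $t$ and all inputs with $\sum_{s\le t}\|g_s\|^2\le E$. Diagonal AdaGrad, Shampoo and one-sided Shampoo, with positive dampening and without moving averages, have both properties.

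**Theorem 5** *Suppose that a monotone, locally bounded method takes each $H_t$ from a $p$-bit cone, or computes it from $p$ continuous statistics. The cone or rule may depend on $t$. Fix $\gamma>0$, and let $R_{\rm full}$ be the regret of full-matrix AdaGrad with $w_1=0$, $\eta=1$ and preconditioner $(\gamma^2I+M_t)^{1/2}$. Then there are convex losses, with a subgradient oracle taking values in $\mathcal G$, and a number $B>0$ such that*

$$R_{\rm full}(T)\le B,\qquad R(T)\ge2^{-12}\sqrt{\Lambda(p)}\,B. \tag{11}$$

The horizon may depend on the method. The theorem makes no claim about learners outside this class.

## 6. Conclusion

We determined, up to universal constants, how far $p$ bits can lower the worst-case guide-function bound on factored gradients. The block-diagonal Kronecker-factorized cone is optimal for its size. For $b\ll m$, making optimal use of more memory requires leaving the class of matrix algebras. Two questions remain open: whether Eq. (9) holds, up to a constant, for every convex cone, and whether continuous statistics attain $\Lambda(p)$ for every $p$.

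## References

[1] N. Agarwal, B. Bullins, X. Chen, E. Hazan, K. Singh, C. Zhang, and Y. Zhang. Efficient full-matrix adaptive regularization. In *ICML*, 2019.

[2] J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh, and M. Zadimoghaddam. Greedy column subset selection: New bounds and distributed algorithms. In *ICML*, 2016.

[3] K. An *et al*. ASGO: Adaptive structured gradient optimization. arXiv preprint, 2025.

[4] D. Calandriello, A. Lazaric, and M. Valko. Second-order kernel online convex optimization with adaptive sketching. In *ICML*, 2017.

[5] X. Chen, N. Agarwal, E. Hazan, C. Zhang, and Y. Zhang. Extreme tensoring for low-memory preconditioning. arXiv:1902.04620, 2019.

[6] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX*, 2016.

[7] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

[8] R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5, 1996.

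[9] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

[10] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 6, 1978.

[11] V. Feinberg, X. Chen, Y. J. Sun, R. Anil, and E. Hazan. Sketchy: Memory-efficient adaptive regularization with frequent directions. In *NeurIPS*, 2023.

[12] M. Ghashami, E. Liberty, J. Phillips, and D. Woodruff. Frequent directions: Simple and deterministic matrix sketching. *SIAM J. Comput.*, 45, 2016.

[13] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 13, 2003.

[14] V. Gupta, T. Koren, and Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.

[15] V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. In *ICML*, 2018.

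[16] M. Junge and Q. Xu. Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.*, 31, 2003.

[17] B. Klartag. Convex geometry and waist inequalities. arXiv:1608.04121, 2016.

[18] M. Nielsen and J. Kempe. Separable states are more disordered globally than locally. *Phys. Rev. Lett.*, 86, 2001.

[19] Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.

[20] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

[21] K. Vollbrecht and M. Wolf. Conditional entropies and their relation to entanglement criteria. *J. Math. Phys.*, 43, 2002.

[22] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

[23] S. Xie, T. Wang, S. Reddi, S. Kumar, and Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. In *ICML*, 2025.

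[24] S. Yang, Y. Wan, Y. Wang, and L. Zhang. Efficient preconditioned optimization methods with frequent directions. arXiv:2610.16792, 2026.

[25] H. Yong, Y. Sun, and L. Zhang. A general regret bound of preconditioned gradient method for DNN training. In *CVPR*, 2023.

## Supplementary Materials

We repeatedly use that the matrix square root preserves the semidefinite order and that inversion reverses it. We also use three published results.

- **Warren [22].** If $s\ge\kappa$, then $s$ real polynomials of degree at most two in $\kappa$ variables realize at most $(8es/\kappa)^\kappa$ sign vectors in $\{\pm1\}^s$.
- **Talagrand [20].** The squared $2$-Wasserstein distance between a probability measure and the standard Gaussian measure is at most twice the relative entropy of the former with respect to the latter.
- **Gromov [13]; see [17, Theorem 1.1].** If $1\le p\le\nu$, every continuous map $\mathbb R^\nu\to\mathbb R^p$ has a fiber $Y$ with $\Pr(\mathrm{dist}(z,Y)\le s)\ge\Pr(\|\xi\|\le s)$ for all $s>0$. Here $z\sim\mathcal N(0,I_\nu)$ and $\xi\sim\mathcal N(0,I_p)$.

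### A. Proof of Lemma 2

**Combining blocks.** Split the space into $s$ orthogonal blocks, each with a positive definite matrix $S_i$ of trace one. Put $F_i=\mathrm{Tr}(S_i^{-1}M_{ii})$, where $M_{ii}$ is the corresponding diagonal block of $M$. Define

$$\omega_i=\frac{\sqrt{F_i}}{\sum_j\sqrt{F_j}},\qquad \omega_i'=\frac{\lfloor s\omega_i\rfloor+1}s.$$

Then $\omega_i'>\omega_i$ and $\sum_i\omega_i'\le2$. Hence $H=\bigoplus_i\omega_i'S_i$ satisfies

$$\mathrm{Tr}(H)\,\mathrm{Tr}(H^{-1}M)\le2\Big(\sum_i\sqrt{F_i}\Big)^2. \tag{12}$$

The integers $\lfloor s\omega_i\rfloor$ are nonnegative with sum at most $s$. Thus $\omega'$ takes at most $\binom{2s}s\le4^s$ values.

**Nets of residual directions.** For an orthogonal projection $\Pi\ne0$, let

$$\mathcal U_\Pi=\{\Pi x/\|\Pi x\|:x\in\mathcal X,\ \Pi x\ne0\}.$$

We claim that $\mathcal U_\Pi$ contains a $1/5$-net $\mathcal N_\Pi$ of size at most $e^{9\kappa}$. The argument is Dudley's packing argument [10].

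Take $J$ points of $\mathcal U_\Pi$ with pairwise distances above $1/5$. A Gaussian linear functional gives opposite signs to a given pair with probability at least $1/(5\pi)>1/16$. Put $s=\max\{\kappa,\lceil32\ln J\rceil\}$. By a union bound, there are $s$ functionals that give the $J$ points distinct sign vectors without zeros. Composed with $\Pi$ and the parametrization of $\mathcal X$, these functionals are polynomials of degree at most two in $\kappa$ variables.

By Warren's theorem, $u=(\ln J)/\kappa$ satisfies $u\le\ln(8e(1+32u))$, which forces $u\le9$. A maximal separated set is therefore the required net. We fix one for each $\Pi$, independently of $M$.

**Greedy selection.** The following is a quantized form of orthogonal greedy approximation and greedy column selection [2, 8]. Fix $1\le r\le q$ and start from $\Pi_0=I$. For $i=0,\dots,r-1$, choose $v_i\in\mathcal N_{\Pi_i}$ maximizing $F_i=v_i^\top Mv_i$, and put $\Pi_{i+1}=\Pi_i-v_iv_i^\top$. The $v_i$ are orthonormal. The residuals $E_i=\mathrm{Tr}(\Pi_iM)$ satisfy $F_i=E_i-E_{i+1}$.

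Let $\lambda_j$ be the eigenvalues of $M$, and put $C=\sum_j\sqrt{\lambda_j}$. For $0<E\le\mathrm{Tr}(M)$, define the increasing function $\tau(E)>0$ by

$$\sum_j\min\{\lambda_j,\tau(E)\}=E/2. \tag{13}$$

We claim that

$$F_i\ge\tau(E_i)/4\quad\text{whenever }E_i>0. \tag{14}$$

The matrix $\Pi_iM\Pi_i$ has the same spectrum as $M^{1/2}\Pi_iM^{1/2}\preceq M$. Its ordered eigenvalues are therefore at most those of $M$. By Eq. (13), those not exceeding $\tau(E_i)$ sum to at most $E_i/2$. Let $P$ project onto the span of its remaining eigenvectors. Then

$$\sum_t\|P\Pi_ix_t\|^2\ge\tfrac12\sum_t\|\Pi_ix_t\|^2.$$

So some $u\in\mathcal U_{\Pi_i}$ has $\|Pu\|\ge1/\sqrt2$, and some $v\in\mathcal N_{\Pi_i}$ has $\|Pv\|\ge1/\sqrt2-1/5>1/2$. Since $\Pi_iv=v$, we get $v^\top Mv\ge\tau(E_i)/4$. This proves Eq. (14).

By Eq. (14), $\sqrt{F_i}\le2(E_i-E_{i+1})/\sqrt{\tau(E_i)}$ whenever $E_i>0$. Summing, and changing variables by Eq. (13), gives

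$$\sum_{i<r}\sqrt{F_i}\le2\int_0^{\mathrm{Tr}(M)}\frac{dE}{\sqrt{\tau(E)}}\le4\int_0^\infty\frac{\#\{j:\lambda_j>\tau\}}{\sqrt\tau}\,d\tau=8C. \tag{15}$$

Since $\min\{\lambda,\tau\}\le\sqrt{\lambda\tau}$, Eq. (13) also gives $E/2\le C\sqrt{\tau(E)}$. Thus $\sqrt{F_i}\ge E_i/(4C)\ge E_r/(4C)$ for every $i<r$. By Eq. (15), $E_r\le32C^2/r$.

**The code.** Apply Eq. (12) to the $r$ lines spanned by the $v_i$ and, if $r<q$, to their orthogonal complement with the normalized identity. The complement has $F=(q-r)E_r$. Therefore

$$\rho(H,M)\le\sqrt2\,\big(8+\sqrt{32q/r}\big)\le20\sqrt{q/r}.$$

Each net is determined by the earlier choices, so there are at most $e^{9\kappa r}4^{r+1}\le2^{17\kappa r}$ possible matrices $H$. If $p\ge17\kappa$, take $r=\min\{q,\lfloor p/(17\kappa)\rfloor\}$. Otherwise take $H=I$, whose squared gap is at most $q\le17\kappa q/p$. ∎

### B. Proof of Lemma 3

**Clipped Gaussian factors.** For $a\ge b$ and $Z\in\mathbb R^{a\times b}$, obtain $\phi_a(Z)$ from $Z/\sqrt a$ by clipping its singular values at $1$. Clipping is the Euclidean projection onto the operator-norm unit ball. Hence $\phi_a$ is $a^{-1/2}$-Lipschitz.

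Let $Z$ be standard Gaussian. The eigenvalues $\lambda_j$ of $Z^\top Z/a$ satisfy $\mathbb E\sum_j\lambda_j=b$ and $\mathbb E\sum_j\lambda_j^2=b(a+b+1)/a\le3b$. Since $\min\{\lambda,1\}\ge\lambda-\lambda^2/4$, we get $\mathbb E\|\phi_a(Z)\|_F^2\ge b/4$. The law of $\phi_a(Z)$ is invariant under signed permutations of rows and columns. Its entries are therefore centered and uncorrelated, with a common variance of at least $1/(4a)$.

**Two families.** In each case, $z$ lists the entries of all the matrices $Z_{t,l}$ and $Z'_{t,l}$ that occur.

(a) Put $a=m$, $N=\lceil512p/(bLm)\rceil$, and $G_{t,l}=\phi_m(Z'_{t,l})\phi_n(Z_{t,l})^\top$.

(b) Put $a=n$, $N=\lceil\max\{m/b,512p/k\}\rceil$, and $G_{t,l}=\Delta_t\phi_n(Z_{t,l})^\top$. The columns of $\Delta_t$ are the coordinate vectors of $\mathbb R^m$ with indices $(t-1)b+1,\dots,tb$ modulo $m$. In particular, $\sum_t\Delta_t\Delta_t^\top\succeq\lfloor Nb/m\rfloor I\succeq\frac{Nb}{2m}I$.

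Put $v=NbL$ and $\Gamma(z)=[g_1(z),\dots,g_N(z)]$. In both families, $\nu\ge va\ge512p$. All factors have operator norm at most one, so $\|g_t\|^2\le bL$ and $\mathrm{Tr}(M(z))\le v$. For the same reason,

$$\|\Delta X^\top-\Delta'X'^\top\|_F\le\|\Delta-\Delta'\|_F+\|X-X'\|_F,$$

so $\Gamma$ is $\sqrt{2/a}$-Lipschitz. For Gaussian $z$, the layers are independent and centered. The variance bound then gives

$$\mathbb E\,M(z)\succeq\frac{Nb}{16mn}I=\frac v{16d}I.$$

**A bad point in $Y$.** Let $Q$ project onto the span of the eigenvectors of $H$ with eigenvalue at most $2\,\mathrm{Tr}(H)/d$. Its rank is at least $d/2$, so $\mathbb E\|Q\Gamma(z)\|_F^2\ge v/32$. The Lipschitz bound, Minkowski's inequality and Eq. (7) give

$$\sup_{y\in Y}\|Q\Gamma(y)\|_F\ge\sqrt{v/32}-\sqrt{4p/a}\ge\sqrt{v/128}.$$

Choose $y\in Y$ with $\|Q\Gamma(y)\|_F^2\ge v/144$. Then $\mathrm{Tr}(M(y)^{1/2})\ge\|\Gamma(y)\|_F\ge1/12$.

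Since $M(y)$ has rank at most $N$, we have $\mathrm{Tr}(M(y)^{1/2})^2\le Nv$. Together with $\mathrm{Tr}(H)H^{-1}\succeq(d/2)Q$, this yields

$$\rho(H,M(y))^2\ge\frac{(d/2)(v/144)}{Nv}=\frac d{288N}.$$

In family (a), $d/N\ge\min\{d,bLm\,d/p\}/513$. In family (b), $d/N\ge\min\{k,kd/p\}/513$, because $bd/m=k$. Choose the family with the larger bound. The lemma follows from $\rho\ge1$ and $288\cdot513<2^{18}$. ∎

### C. Proofs of Lemma 4 and Theorem 2

**Lemma 4.** Write $M=M_T$. Let $g\in\mathcal G$, and let $y=(\mathrm{vec}\,Y_l)_l$ be arbitrary. The matrix $G_lY_l^\top$ has rank at most $b$, so $|\mathrm{Tr}(G_lY_l^\top)|\le\sqrt b\,\|G_lY_l^\top\|_F$. Hence

$$(g^\top y)^2\le bL\sum_l\mathrm{Tr}(Y_lG_l^\top G_lY_l^\top).$$

Summing over $t$ gives $M\preceq bL\,\bar B$, where $\bar B=\bigoplus_lI_m\otimes B_l$. Therefore

$$\sum_l\mathrm{Tr}\big((B_l+\epsilon I)^{-1/2}B_l\big)=\mathrm{Tr}\big((\bar B+\epsilon I)^{-1/2}M\big)\le\sqrt{bL}\,\mathrm{Tr}\big((M+bL\epsilon I)^{-1/2}M\big).$$

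Letting $\epsilon\downarrow0$ proves the bound on $\sum_l\beta_l$. Transposing the layers proves the bound on $\sum_l\alpha_l$. ∎

**Theorem 2.** For the first rule, $\mathrm{Tr}(H)\to m\sum_l\beta_l$ and $\mathrm{Tr}(H^{-1}M)\to\sum_l\beta_l$. Lemma 4 bounds the limiting squared gap by $bLm$.

For the second rule, Cauchy–Schwarz gives

$$\sum_t\big\langle(A_l+\epsilon I)^{-1/2}G_{t,l},\ G_{t,l}(B_l+\epsilon I)^{-1/2}\big\rangle\le\sqrt{mn}.$$

Thus $\mathrm{Tr}(H^{-1}M)\le\sqrt{mn}\,\mathrm{Tr}(H)$. Moreover, $\mathrm{Tr}(H)\to\sum_l\sqrt{\alpha_l\beta_l}\le\sqrt{bL}\,\mathrm{Tr}(M^{1/2})$ by Lemma 4. This proves the second bound.

Suppose now that $b$ divides $m$. Partition $\{1,\dots,m\}$ into $m/b$ sets $J$ of size $b$. For each $J$, use the gradient $\sum_{i\in J}e_ie_i^\top\in\mathbb R^{m\times n}$ in every layer. These gradients are orthogonal with squared norm $bL$, so $\mathrm{Tr}(M^{1/2})^2=Lm^2/b$.

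Consider a block $H_l=S\otimes S'$. By $(S^{-1})_{JJ}\succeq(S_{JJ})^{-1}$ and the AM–GM inequality, its contribution to $\mathrm{Tr}(H^{-1}M)$ is

$$\sum_J\mathrm{Tr}\big((S^{-1})_{JJ}(S'^{-1})_{JJ}\big)\ge\sum_J\frac b{(\det S_{JJ}\det S'_{JJ})^{1/b}}\ge\sum_J\frac{b^3}{\mathrm{Tr}(S_{JJ})\mathrm{Tr}(S'_{JJ})}\ge\frac{m^3}{\mathrm{Tr}(H_l)}.$$

Cauchy–Schwarz over the layers gives $\mathrm{Tr}(H)\mathrm{Tr}(H^{-1}M)\ge L^2m^3$. Hence $\rho(H,M)^2\ge bLm$. ∎

### D. Proofs of Theorem 1 and Corollary 1

**Lower bound.** Feed the family of Lemma 3 to a rule with $p$ continuous statistics. By Gromov's theorem, some fiber $Y$ of the statistics satisfies $\mathbb E\,\mathrm{dist}(z,Y)^2\le\mathbb E\|\xi\|^2=p$. The preconditioner is constant on $Y$.

For a $p$-bit cone, assign a ray to each $z$ in any way, for example a best ray for $M(z)$. One of the resulting classes $Y$ has a closure of Gaussian measure at least $2^{-p}$. The Gaussian measure conditioned on that closure has relative entropy at most $p\ln2$. Talagrand's inequality gives $\mathbb E\,\mathrm{dist}(z,Y)^2\le2p\ln2$.

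In both cases Eq. (7) holds, and Lemma 3 proves the lower bound with $c_1=2^{-18}$.

**Upper bound.** The identity has squared gap at most $d$. Lemma 2, with $\mathcal X=\mathcal G$ and $\kappa=bL(m+n)\le2k$, gives $O(\max\{1,kd/p\})$.

For a third construction, let $p\ge4L$. Apply Lemma 2 to each $A_l$, with $\mathcal X=\mathbb R^m$, $\kappa=m$ and $p/(2L)$ bits. This gives matrices $S_l$ of trace one with

$$\mathrm{Tr}(S_l^{-1}A_l)=O(\max\{1,Lm^2/p\})\,\alpha_l^2.$$

If $A_l=0$, any ray serves. The block $S_l\otimes I_n/n$ has $F_l=n\,\mathrm{Tr}(S_l^{-1}A_l)$. Combine these blocks by Eq. (12), using another $2L\le p/2$ bits. By Lemma 4, the squared gap is

$$O(bLn\max\{1,Lm^2/p\})=O(\max\{k,bLm\,d/p\}).$$

For $p<4L$, the identity already satisfies this bound. In each range of Table 1, the smallest of $d$, $\max\{1,kd/p\}$ and $\max\{k,bLm\,d/p\}$ equals $\Lambda(p)$. ∎

**Corollary 1.** The matrices $H'=H/\mathrm{Tr}(H)+I/d$, for $H\in\Psi$, generate a $p$-bit cone. The proof of the lower bound supplies a sequence with second moment $M$ on which every $H'$ has squared gap at least $c_1\Lambda(p)$. Repeat this sequence $2d$ times, so that $M_T=2dM$.

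By averaging, there is a repetition whose shares of $V_T$ and $W_T$ sum to at most $1/d$. Let $H$ be its first preconditioner. Since $\mathrm{Tr}(H)\le V_T$, every preconditioner in that repetition is at most $H+(V_T/d)I\preceq V_TH'$. Using $\mathrm{Tr}(H')=2$, we obtain

$$\frac{W_T}d\ge\frac{\mathrm{Tr}(H'^{-1}M)}{V_T}\ge\frac{c_1\Lambda(p)\,\mathrm{Tr}(M^{1/2})^2}{2V_T}.$$

Substituting $M=M_T/(2d)$ completes the proof. ∎

### E. Proof of Theorem 3

**A gradient with small projection.** Take independent uniform signs $\delta_{lai}$ and $x_{laj}$, and define $g\in\mathcal G$ by $g_{lij}=\sum_{a\le b}\delta_{lai}x_{laj}$. Expand the entries of $gg^\top$ into terms $\delta_{lai}\delta_{l'a'i'}x_{laj}x_{l'a'j'}$. Write $gg^\top=U+U'$, where $U$ collects the terms containing four distinct sign variables.

Distinct sign monomials are orthonormal, and each monomial in $U$ arises from at most four index tuples. Each matrix entry has at most $b^2$ tuples. Therefore $\mathbb E\langle S,U\rangle^2\le4b^2\|S\|_F^2$ for every fixed $S$.

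The terms of $U'$ have $l=l'$, $a=a'$, and either $i=i'$ or $j=j'$. Its diagonal entries equal $b$. Each row has $m+n-2$ further entries of second moment $b$, and the others vanish. Thus $\mathbb E\|U'\|_F^2\le3bdn$.

Let $Z$ be the orthogonal projection of $gg^\top$ onto $\mathcal V$. Summing the bound for $U$ over an orthonormal basis of $\mathcal V$ gives $\mathbb E\|Z\|_F^2\le8b^2p+6bdn$. Also $\mathbb E\|g\|^4\ge(bd)^2$. Hence some outcome $g\ne0$ satisfies

$$\frac{\|Z\|_F^2}{\|g\|^4}\le\frac{8p}{d^2}+\frac6{bLm}\le\frac{14}\theta.$$

Fix this $g$, put $M=gg^\top$, and let $H\in\Psi$.

**General spaces.** We have $0<g^\top Hg=\langle H,Z\rangle\le\mathrm{Tr}(H)\|Z\|_F$ and $g^\top H^{-1}g\ge\|g\|^4/(g^\top Hg)$. Therefore $\rho(H,M)^2\ge\|g\|^2/\|Z\|_F\ge\sqrt{\theta/14}$.

**Spaces closed under squaring.** By polarization, $\mathcal V$ is closed under $(S,S')\mapsto SS'+S'S$. It thus contains all polynomials in $H$, and so all spectral projections of $H$.

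Put $\tau=4\,\mathrm{Tr}(H)\|Z\|_F^2/\|g\|^4$. Let $P$ be the spectral projection of $H$ for the eigenvalues above $\tau$. Its rank is at most $\mathrm{Tr}(H)/\tau$, so

$$g^\top Pg=\langle P,Z\rangle\le\sqrt{\mathrm{Tr}(H)/\tau}\,\|Z\|_F=\|g\|^2/2.$$

It follows that $g^\top H^{-1}g\ge\|g\|^2/(2\tau)$. Hence $\rho(H,M)^2\ge\mathrm{Tr}(H)/(2\tau)\ge\theta/112$.

**Attainment.** The first rule in Eq. (8) lies in an algebra of dimension $Ln^2$ and has squared gap at most $bLm$.

Alternatively, put $s=\lfloor p/d\rfloor$ and split the coordinates into $q=\lceil d/s\rceil\le4d^2/p$ blocks of size at most $s$. The block-diagonal algebra has dimension at most $p$. The block-diagonal part $M_0$ of any $M\succeq0$ satisfies $M\preceq qM_0$. As in the proof of Lemma 4, this gives $\mathrm{Tr}(M_0^{1/2})\le\sqrt q\,\mathrm{Tr}(M^{1/2})$. Thus $(M_0+\epsilon I)^{1/2}$ has squared gap at most $q$ in the limit $\epsilon\downarrow0$. ∎

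### F. Proof of Theorem 4

Put $C=\mathrm{Tr}(M_T^{1/2})$ and $\tilde C=\mathrm{Tr}((\sum_th_th_t^\top)^{1/2})$. Let $\mathbb E_t$ denote expectation conditional on everything before the coin flip of round $t$. Then $\mathbb E_t\,h_th_t^\top=g_tg_t^\top$.

**Epochs.** The restarts divide the rounds into epochs. Let $\sigma_j$ be the dampening in epoch $j$, and let $C_j\le\tilde C$ be the final value of $\mathrm{Tr}(K^{1/2})$ in that epoch.

Each stored vector satisfies $h^\top(\sigma_j^2I+K)^{-1}h\ge1$ just before it is stored. It therefore at least doubles $\det(I+K/\sigma_j^2)$. Since $\log_2(1+x^2)\le2x$ for $x\ge0$, a completed epoch has $r\le2C_j/\sigma_j$.

Together with $\sigma_{j+1}=4C_j/r$, this shows that $C_j$ at least doubles from one completed epoch to the next. Its sum over completed epochs is at most $2\tilde C$. Consequently,

$$\sum_jC_j\le3\tilde C,\qquad\sum_j\sigma_j\le\sigma_1+8\tilde C/r.$$

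Within an epoch $H_t$ is nondecreasing. In its first round, $\mathrm{Tr}((H_t-H_{t-1})_+)\le\mathrm{Tr}(H_t)$. Hence

$$V_T\le\sum_j(d\sigma_j+C_j)\le d\sigma_1+11(d/r)\tilde C. \tag{16}$$

**The gradient term.** Let $\bar H_t\preceq H_t$ be the value of $(\sigma^2I+K)^{1/2}$ before the coin flip. If $\pi_t<1$, then $h_t^\top\bar H_t^{-2}h_t\le1$, so $H_t^2\preceq2\bar H_t^2$. Therefore

$$g_t^\top H_t^{-1}g_t\le g_t^\top\bar H_t^{-1}g_t=\mathbb E_t\,h_t^\top\bar H_t^{-1}h_t\le\sqrt2\,\mathbb E_t\,h_t^\top H_t^{-1}h_t.$$

If $\pi_t=1$, then $h_t=g_t$, and the inequality between the two ends is immediate. Applying Eq. (3) in each epoch gives

$$\mathbb E\,W_T\le2\sqrt2\ \mathbb E\sum_jC_j\le6\sqrt2\ \mathbb E\,\tilde C. \tag{17}$$

**Removing the sampling.** This step is a martingale inequality of the type in [16], which we prove directly. Let $P_t=(\epsilon^2I+M_t)^{1/2}$. This matrix is nondecreasing in $t$ and is known before the coin flip of round $t$. The inequality $\rho\ge1$ and AM–GM give

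$$2\tilde C\le\sqrt2\,\mathrm{Tr}(P_T)+\frac1{\sqrt2}\sum_th_t^\top P_T^{-1}h_t\le\sqrt2\,(C+d\epsilon)+\frac1{\sqrt2}\sum_th_t^\top P_t^{-1}h_t.$$

In expectation we may replace $h_t$ by $g_t$ in the last sum, which Eq. (3) then bounds by $2C$. Letting $\epsilon\downarrow0$ gives $\mathbb E\,\tilde C\le\sqrt2\,\mathbb E\,C$. By Eqs. (2), (16) and (17),

$$\mathbb E\,R(T)\le\Big(\frac{8dD^2}{r\eta}+6\eta\Big)\mathbb E\,C+\frac{d\sigma_1D^2}{2\eta}.$$

The stated $\eta$ yields Eq. (10). The buffer holds at most $r$ gradients of at most $2k$ numbers each. ∎

### G. Proof of Theorem 5

The losses come in two phases. The first charges the method for $\mathrm{Tr}(H^{-1}M)$, and the second charges it for $\mathrm{Tr}(H)$.

**Phase 1.** Take the family of Lemma 3 and put $s=12\gamma d$. Fix an integer $J\ge bL(ds/\gamma)^2$. For $j=1,\dots,N$, present the two linear losses $h^\top w$ and $-h^\top w$, where $h=s\,g_j(z)/\sqrt J$ and the scalar is absorbed into the left factors. Repeat this list $J$ times.

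These gradients do not depend on the iterates, and their factors are continuous in $z$. Let $H$ be the method's preconditioner at the end of the phase, and put $M=s^2M(z)$. By Lemma 3 and the argument of Section D, we can fix $z$ so that

$$\rho:=\rho(H,M)\ge2^{-9}\sqrt{\Lambda(p)},\qquad C:=\mathrm{Tr}(M^{1/2})\ge\gamma d.$$

The losses of this phase sum to zero. A pair starting in round $t$ contributes $h^\top(w_t-w_{t+1})=h^\top H_t^{-1}h$ to the regret. By monotonicity, the method incurs at least $\mathrm{Tr}(H^{-1}M)$. By Eq. (3), AdaGrad incurs at most $2\sqrt2C\le3C$.

AdaGrad ends the phase with the preconditioner $H_*=(\gamma^2I+2M)^{1/2}$, and $\mathrm{Tr}(H_*)\le3C$. Each pair moves its iterate by $-(H_t^{-1}-H_{t+1}^{-1})h$. These differences of inverses are positive semidefinite, with total trace at most $d/\gamma$. Its iterate $w_*$ at the end of the phase therefore satisfies

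$$\|w_*\|\le(d/\gamma)\,s\sqrt{bL/J}\le1.$$

**Phase 2.** For $u\in\{\pm1\}^d$ and $0<\epsilon\le1$, present $f(w)=\epsilon\|w-u\|_\infty$ for $T_2=\lceil\epsilon^{-3/2}\rceil$ rounds. The total loss of both phases is minimized at $\hat w=u$. The oracle returns a subgradient $\pm\epsilon e_i$, or $0$ at $u$. It lies in $\mathcal G$ and satisfies $g_t^\top(w_t-u)=f(w_t)$.

For either algorithm, $a_t=\|w_t-u\|^2_{H_{t-1}}$ obeys

$$a_{t+1}=\|w_t-u\|_{H_t}^2-2f(w_t)+g_t^\top H_t^{-1}g_t. \tag{18}$$

Let $a(u)$ and $a_*(u)$ be its values at the start of the phase for the method and for AdaGrad. They do not depend on $\epsilon$.

For the method, monotonicity gives $a_{t+1}\ge a_t-2f(w_t)$. If $a_t\le a(u)/2$ at some time, the phase costs at least $a(u)/4$. Otherwise we use local boundedness. Since $\epsilon^2T_2\le2$, we have $H_t\preceq\beta I$ for some $\beta$ independent of $\epsilon$. Every round then costs at least $\epsilon\sqrt{a(u)/(2\beta d)}$. Because $\epsilon T_2\to\infty$, the phase again costs at least $a(u)/4$ for all small $\epsilon$.

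For AdaGrad, $H_t\preceq\zeta H_{t-1}$ with $\zeta=1+\epsilon^2/\gamma^2$. Eq. (18) gives $a_{t+1}\le\zeta a_t-2f(w_t)+\epsilon^2/\gamma$. Dividing by successive powers of $\zeta$ and summing over the phase yields

$$2\sum_tf(w_t)\le\zeta^{T_2}\big(a_*(u)+T_2\epsilon^2/\gamma\big).$$

The right side tends to $a_*(u)$ as $\epsilon\downarrow0$. So the phase costs at most $a_*(u)/2+C$ for all small $\epsilon$.

**Choosing the minimizer.** Fix $\epsilon$ small enough for all $2^d$ choices of $u$. We have shown that

$$R(T)\ge A(u):=\mathrm{Tr}(H^{-1}M)+a(u)/4,\qquad R_{\rm full}(T)\le B(u):=4C+a_*(u)/2.$$

The first phase does not depend on $u$. For uniform $u$, we therefore have $\mathbb E\,a(u)\ge\mathrm{Tr}(H)$ and $\mathbb E\,a_*(u)=\mathrm{Tr}(H_*)+\|w_*\|_{H_*}^2\le6C$. Hence $\mathbb E\,A(u)\ge\rho C$ by AM–GM, while $\mathbb E\,B(u)\le7C$.

Some $u$ thus satisfies $A(u)\ge(\rho/7)B(u)$. Taking $B=B(u)$ proves Eq. (11). ∎
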